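# Locating Stops Along a Line with Interval Coverage—All Efficient Points in O(n log² n) Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to cover much demand with few stops on a polygonal line, assuming that each of the $n$ demand points can be covered from one given connected piece of the line. The best worst-case bound we know of for finding all efficient points of this bicriteria problem is $O(n^2)$. We give a deterministic algorithm that needs $O(n\log^2 n)$ operations for arbitrary positive real weights. It also stores a Pareto solution for each efficient point, which can be written out in time proportional to its size. If the pieces are nested at most $\nu$ deep, the bound is $O(n\log n\log(\nu+1))$. For bounded $\nu$ this is optimal in the algebraic computation tree model.

**Keywords:** stop location, bicriteria optimization, interval stabbing, parametric shortest paths, Monge property

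## Introduction

A planner who places stops on a bus or railway line faces two opposing goals.

- As many customers as possible should live near a stop.
- There should be few stops, since each one costs money and delays the passengers on board.

A compromise is best chosen from the whole trade-off curve, which gives the largest demand that $k$ stops can cover, for every $k$. We show that this curve can be computed in nearly linear time.

We use the model of Schöbel (2005). Let $\mathcal T$ be a polygonal line, identified with a real interval by arc length. Let $\mathcal D$ be a set of $n\ge2$ demand points with weights $w_d>0$ and total weight $W$. The points of $\mathcal T$ within the covering radius of $d$ form a closed set $\mathcal T(d)$, which we may assume to be nonempty. As in the main theorem of Schöbel (2005), **we assume throughout that every $\mathcal T(d)$ is connected**. It is then an interval, and its endpoints are part of the input.

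**(BSL)** Find a finite set $S\subseteq\mathcal T$ that minimizes $f_{\rm cost}$ and maximizes $f_{\rm cover}$, where

$$f_{\rm cost}(S)=|S|,\qquad f_{\rm cover}(S)=\sum_{d:\ S\cap\mathcal T(d)\ne\emptyset}w_d .$$

A set $S$ is a *Pareto solution* if no other set is at least as good in both objectives and better in one. Its pair of objective values is an *efficient point*. We write $K$ for the least number of stops that cover all of $\mathcal D$. Arithmetic operations and comparisons of real numbers have unit cost.

Schöbel (2005, Theorem 3) finds all efficient points by dynamic programming and obtains a running time of $O(n^2)$, building on Hassin and Tamir (1991) and Kranakis et al. (2002). The work closest to ours in method is van Hoesel and Wagelmans (2007). They follow an optimal solution while all set-up costs are lowered by the same amount, and solve the problem with at most $k$ facilities in $O(kn\log n)$ time. The problem with a fixed $k$ has also been studied as partial interval hitting by Chrobak et al. (2015) and Damaschke (2017).

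Recent progress concerns one prescribed $k$. Brank and Hočevar (2026) solve the Lagrangian problem for one multiplier in linear time and search for the multiplier by bisection. The fixed-$k$ problem is also a $k$-link shortest path problem in a Monge graph. Chi and Lian (2026), improving on a line of work that includes Aggarwal, Schieber, and Tokuyama (1994), solve that problem with $O(n\log n)$ operations and arc length evaluations. They need $O(n)$ more to pass from $k$ to $k+1$. Since $K$ can be as large as $n$, none of these bounds is subquadratic for the whole curve.

For unit weights, the dual of the Lagrangian problem is an interval packing problem of the kind that arises in optimal paging. There, Bilardi, Ekanadham, and Pattnaik (2017) handle all cache sizes at once in logarithmic time per request. An integer weight $w_d$, however, corresponds to $w_d$ requests. We know of no earlier subquadratic bound for general weights.

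Our bound depends on the *nesting depth* $\nu$. This is the length of a longest sequence of intervals $\mathcal T(d)$ in which each starts strictly after, and ends strictly before, its predecessor. We prove the following.

- All efficient points of (BSL) can be found in $O(n\log n\log(\nu+1))$ time, and hence always in $O(n\log^2n)$ time. Afterwards a Pareto solution with $k$ stops can be written out in $O(k+1)$ time, for any $k\le K$ (Theorem 3).
- In the algebraic computation tree model, $\Omega(n\log n)$ operations are necessary even for $\nu=1$ (Theorem 4).

The algorithm is thus optimal for bounded $\nu$. This includes intervals of equal length, and instances in which each stop covers a bounded number of demand points.

The idea is to solve the Lagrangian problem for all multipliers at once. Section 1 formulates the problem in terms of paths. Section 2 shows that the difference of any two Lagrangian value functions is monotone in the multiplier. In Section 3 we use this to express the problem by $O(n\log(\nu+1))$ binary choices, each of which switches at most once. Section 4 shows how to find all switching points in logarithmic amortized time each. Section 5 contains the algorithm and the main results, and Section 6 names the questions that remain open.

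## 1. A path formulation

We work with a discrete interval covering problem that also allows set-up costs.

**(IC)** Given are candidates $1,\dots,m$ with real costs $c_1,\dots,c_m$, and $n$ nonempty index intervals $[a_d,b_d]\subseteq\{1,\dots,m\}$ with weights $w_d>0$ of total $W$. For $S\subseteq\{1,\dots,m\}$ let

$$L(S)=\sum_{j\in S}c_j+\sum_{d:\ S\cap[a_d,b_d]=\emptyset}w_d .$$

For every $k=0,\dots,m$, find $h(k)=\min\{L(S):|S|=k\}$ and a set attaining it.

The nesting depth of (IC) is defined as for (BSL), using the intervals $[a_d,b_d]$.

**Lemma 1.** Given an instance of (BSL), let $s_1<\dots<s_m$ be the distinct right endpoints of the intervals $\mathcal T(d)$. Put $[a_d,b_d]=\{j:s_j\in\mathcal T(d)\}$ and $c_j=0$.

1. This instance of (IC) has $m\le n$ and nesting depth at most $\nu$.
2. $K=\min\{k:h(k)=0\}$, and the efficient points are $(k,W-h(k))$ for $k=0,\dots,K$. If $S$ attains $h(k)$ for such a $k$, then $\{s_j:j\in S\}$ is a Pareto solution.

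*Proof.* Clearly $m\le n$. If $a_d<a_{d'}$, then $\mathcal T(d)$ contains $s_{a_d}$ while $\mathcal T(d')$ starts after this point. If $b_{d'}<b_d$, then $\mathcal T(d')$ ends before $\mathcal T(d)$. This proves part 1.

A stop that covers some demand can be moved to the first $s_j$ at or after it without losing any demand. Other stops can be dropped, and adding stops never reduces coverage. For $k\le m$, the largest weight covered by at most $k$ stops is therefore $W-h(k)$. We have $h(m)=0$. If $h(k)>0$, then adding $b_d$ for an uncovered $d$ to an optimal set gives $h(k+1)<h(k)$. Part 2 follows. □

Until Section 5 we consider an instance of (IC), and $\nu$ denotes its nesting depth. Put $c_{m+1}=0$. For $0\le i<j\le m+1$ define

$$u(i,j)=\sum_{d:\ i<a_d,\ b_d<j}w_d,\qquad \ell(i,j)=c_j+u(i,j).$$

We regard $\ell(i,j)$ as the length of an arc from $i$ to $j$. A set $S=\{j_1<\dots<j_k\}$ corresponds to the path $(0,j_1,\dots,j_k,m+1)$. Each uncovered interval lies strictly between exactly one pair of consecutive vertices, so this path has length $L(S)$.

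For $i\le i'<j'\le j$ we have the Monge inequality

$$\ell(i,j')+\ell(i',j)\le\ell(i,j)+\ell(i',j').\tag{1}$$

Indeed, the right side exceeds the left by the total weight of the intervals with $i<a_d\le i'$ and $j'\le b_d<j$.

The next lemma is the usual exchange argument for Monge graphs; see Aggarwal, Schieber, and Tokuyama (1994).

**Lemma 2.** Let $P=(x_0,\dots,x_p)$ and $Q=(y_0,\dots,y_q)$ be paths with $x_0=y_0=0$, $x_p\le y_q$ and $q\ge1$. Let $\delta$ be an integer with $1\le\delta\le p-q$. Then there are a path $P'$ from $0$ to $x_p$ with $p-\delta$ arcs and a path $Q'$ from $0$ to $y_q$ with $q+\delta$ arcs such that

$$\ell(P')+\ell(Q')\le\ell(P)+\ell(Q).$$

Every vertex occurs as often in $P'$ and $Q'$ together as in $P$ and $Q$ together.

*Proof.* Let $\tau\in\{1,\dots,q\}$ be the least index with $x_{\tau+\delta}\le y_\tau$. It exists because $x_{q+\delta}\le x_p\le y_q$. Then

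$$y_{\tau-1}<x_{\tau+\delta-1}<x_{\tau+\delta}\le y_\tau .$$

The first inequality follows from the minimality of $\tau$, or from $x_\delta>0$ if $\tau=1$. Take

$$P'=(y_0,\dots,y_{\tau-1},x_{\tau+\delta},\dots,x_p),\qquad Q'=(x_0,\dots,x_{\tau+\delta-1},y_\tau,\dots,y_q)$$

and apply (1) to the two arcs that changed. □

## 2. The Lagrangian problem

Add a multiplier $\lambda\in\mathbb R$ to every arc length, and let $V_j(\lambda)$ be the resulting distance from $0$ to $j$. Then $V_0=0$,

$$V_j(\lambda)=\lambda+c_j+\min_{0\le i<j}\{V_i(\lambda)+u(i,j)\}\qquad(1\le j\le m+1),\tag{2}$$

and

$$V_{m+1}(\lambda)=\min_{0\le k\le m}\{h(k)+(k+1)\lambda\}.\tag{3}$$

In a Monge graph, the least number of arcs on a shortest path does not decrease as the destination moves right; see Wan (2024). We need this fact in the following form.

**Lemma 3.** For $i<j$, the function $V_j-V_i$ is nondecreasing.

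*Proof.* Let $\lambda<\lambda'$. Choose a path $P$ with $p$ arcs that attains $V_i(\lambda)$, and a path $Q$ with $q\ge1$ arcs that attains $V_j(\lambda')$. We have to show that

$$V_i(\lambda')+V_j(\lambda)\le\ell(P)+p\lambda+\ell(Q)+q\lambda' .$$

If $p\le q$, the left side is at most $\ell(P)+p\lambda'+\ell(Q)+q\lambda$, and the claim follows from $(q-p)(\lambda'-\lambda)\ge0$.

If $p>q$, apply Lemma 2 with $\delta=p-q$. The left side is at most $\ell(P')+q\lambda'+\ell(Q')+p\lambda$, and the claim follows again. □

To read off a solution for every $k$, we want each line in (3) to be the unique minimum somewhere. A small perturbation achieves this. Let $L_\varepsilon$ and $h_\varepsilon$ refer to the costs $c_j+\varepsilon j$, and put $B=1+W+\sum_j|c_j|$.

**Lemma 4.** For all sufficiently small $\varepsilon>0$ the following holds.

1. For each $k$, exactly one set $S^k$ attains $h_\varepsilon(k)$. This set does not depend on $\varepsilon$ and attains $h(k)$.
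2. For each $k$ there is a $\lambda\in[-B,B]$ such that $k$ is the only minimizer of $h_\varepsilon(k')+(k'+1)\lambda$ over $k'=0,\dots,m$.

*Proof.* For small $\varepsilon$, the sets attaining $h_\varepsilon(k)$ are those that attain $h(k)$ and, subject to this, have the least sum of elements. Let $X$ and $Y$ be two such sets, written as increasing sequences. Their coordinatewise minimum $X\wedge Y$ and maximum $X\vee Y$ are again increasing sequences. At each position, the two arcs of the corresponding paths are either kept or exchanged as in (1). Hence

$$L(X\wedge Y)+L(X\vee Y)\le L(X)+L(Y),$$

so $X\wedge Y$ attains $h(k)$. Its sum cannot be smaller than that of $X$ or of $Y$. Thus $X=X\wedge Y=Y$, which proves part 1.

For $1\le k<m$, apply Lemma 2 with $\delta=1$ to the paths of $S^{k+1}$ and $S^{k-1}$ in the perturbed instance. We obtain two sets $S'$ and $S''$ of size $k$. An element of $S^{k+1}\setminus S^{k-1}$ lies in exactly one of them, so $S'\ne S''$. By part 1,

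$$2h_\varepsilon(k)<L_\varepsilon(S')+L_\varepsilon(S'')\le h_\varepsilon(k-1)+h_\varepsilon(k+1).$$

The numbers $\Delta_k=h_\varepsilon(k-1)-h_\varepsilon(k)$, $1\le k\le m$, are therefore strictly decreasing. Any two values of $L$ differ by at most $B-1$, so $|\Delta_k|<B$ for small $\varepsilon$. Put $\Delta_0=B$ and $\Delta_{m+1}=-B$. Every $\lambda$ with $\Delta_{k+1}<\lambda<\Delta_k$ then satisfies part 2. □

## 3. A sparse single-crossing network

Recursion (2) has a quadratic number of terms. We replace it by a small network in which every choice inherits the monotonicity of Lemma 3.

Consider a network with nodes $0,\dots,N$. Node $0$ has no outgoing arc. Every other node has a *first* and a *second* outgoing arc, both leading to nodes with smaller numbers. The length of each arc is an affine function of $\lambda$, and an arc may carry a label.

Let $F_t(\lambda)$ be the distance from $t$ to $0$. For $t\ge1$, let $F^1_t(\lambda)$ and $F^2_t(\lambda)$ be the least lengths of paths from $t$ to $0$ that begin with the first and the second arc, respectively. These functions are continuous, and $F_t=\min\{F_t^1,F_t^2\}$. We call the network *single-crossing* if

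$$D_t=F^1_t-F^2_t$$

is nondecreasing for every $t\ge1$.

Our construction maintains information about an array under updates, and we first treat this task abstractly. A *summary* of a range of consecutive entries is an object that stays valid until an entry in the range changes. Summaries of empty ranges and of single entries are available in constant time. A *merge* takes valid summaries of two adjacent ranges and returns one of their union, also in constant time.

A balanced tree of summaries, as in Overmars and van Leeuwen (1981), needs $O(\log m)$ merges per update. This already suffices for the bound $O(n\log^2n)$. The dependence on $\nu$ comes from the following refinement, whose idea is that of search trees with several fingers (see Chalermsook et al., 2018).

**Lemma 5.** Let an array with positions $0,\dots,m$ undergo $U$ updates of single entries. Suppose that the sequence of updated positions is given with a partition into $q\ge2$ nondecreasing subsequences. Then a summary of the whole array can be provided initially and after each update in total time $O(q+(m+U)\log q)$.

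*Proof.* Cut the array into blocks $1,\dots,M$ of at most $q$ entries each, where $M=\lceil(m+1)/q\rceil$. Keep a balanced binary tree of summaries over each block. This takes $O(m)$ time initially and $O(\log q)$ time per update.

Give each subsequence a marker, initially on block 1. Before an update, move its marker to the block concerned, one block at a time. Markers only move right, so there are at most $q(M-1)\le m$ moves.

Let $\pi_1\le\dots\le\pi_q$ be the sorted marker positions, and put $\pi_0=0$ and $\pi_{q+1}=M+1$. Divide the blocks into consecutive, possibly empty, parts

$$G_0,H_1,G_1,\dots,H_q,G_q .$$

Here $G_i$ consists of the blocks strictly between $\pi_i$ and $\pi_{i+1}$. The part $H_i$ is block $\pi_i$ if $\pi_i<\pi_{i+1}$, and is empty otherwise.

An update changes an entry in one part $H_i$. A move from block $\pi$ increases $\pi_i$ by one, where $i$ is the largest index with $\pi_i=\pi$; we find $i$ by binary search. The move affects only $H_{i-1}$ (if $i>1$), $G_{i-1}$, $H_i$ and $G_i$. Moreover, $G_{i-1}$ can only gain a block at its right end, and $G_i$ can only lose its leftmost block. Each $G_i$ is thus a queue of blocks, and a block does not change while it is in a queue.

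We maintain each queue by the well-known two-stack method. Split it into a front and a rear. Store summaries of all suffixes of the front and of the whole rear. Appending a block costs one merge. A deletion discards the longest suffix of the front. If the front is empty, the rear is first turned into the front at one merge per block, which happens at most once during a block's stay in the queue. One more merge gives a summary of the queue. Including the initial filling of $G_q$, the queues need $O(q+m)$ time in total.

Finally, keep a balanced tree of summaries over the $2q+1$ parts. Each move or update changes at most four of its leaves, and we repair their ancestors from the bottom up in $O(\log q)$ time. □

**Lemma 6.** In $O((n+m)\log(\nu+1))$ time one can build a single-crossing network with $N=O((n+m)\log(\nu+1))$ and the following properties.

1. $F_N=V_{m+1}$.
2. The labels on any path from $N$ to $0$ are distinct candidates. If $S$ is the set of these labels, the path has length $L(S)+(|S|+1)\lambda$.

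*Proof.* The network has *main nodes* $t_0=0,t_1,\dots,t_{m+1}$ and auxiliary nodes. Nodes are numbered in order of creation, and $t_j$ is created in stage $j$, for $j=1,\dots,m+1$.

*The array.* Each position $i\in\{0,\dots,m\}$ is active or inactive and holds a number $\sigma_i$. In stage $j$, the active positions are $0,\dots,j-1$, and

$$\sigma_i=\sum_{d:\ a_d=i,\ b_d<j}w_d,\qquad\text{so that}\qquad u(i,j)=\sum_{y>i}\sigma_y\quad(i<j).\tag{4}$$

To pass to stage $j+1$, we first activate position $j$. We then add $w_d$ to $\sigma_{a_d}$ for all $d$ with $b_d=j$, in nondecreasing order of $a_d$. Inactive positions always hold $0$.

*Summaries.* A range $R$ without active positions has a void summary. Otherwise its summary is a pair $(t,\sigma)$, where $\sigma=\sum_{y\in R}\sigma_y$ and $t$ is a node with the following property.

$(*)$ Consider the paths that start at $t$ and stop at the first main node they meet, which may be $t$ itself. There is exactly one such path for each active $i\in R$, and there are no others. The path for $i$ ends in $t_i$, has no labels, and has length $\sum_{y\in R,\,y>i}\sigma_y$.

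A single active position $i$ has the summary $(t_i,\sigma_i)$. A merge with a void summary returns the other summary. To merge $(t,\sigma)$ for $R$ with $(t',\sigma')$ for the adjacent range $R'$ on its right, create an auxiliary node $t''$. Its first arc leads to $t'$ and has length $0$. Its second arc leads to $t$ and has length $\sigma'$. Then $(t'',\sigma+\sigma')$ is a summary of $R\cup R'$.

*Main nodes.* In stage $j$, let $(t,\sigma)$ be the summary of the whole array. Create $t_j$ with two parallel arcs to $t$, both of length $\lambda+c_j$. Label them $j$ if $j\le m$. The last node created is $N=t_{m+1}$.

By $(*)$ and (4), the next main node on a path from $t_j$ can be any $t_i$ with $i<j$, and the length up to that node is $\lambda+\ell(i,j)$. This proves property 2. Together with (2), it also gives $F_{t_j}=V_j$ for all $j$, and hence property 1.

*Single crossing.* At a main node, $D_{t_j}=0$. Consider an auxiliary node $t''$ created from $R$ and $R'$. By $(*)$ there are constants $\kappa_i$ such that

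$$D_{t''}=\min_{i'}(V_{i'}+\kappa_{i'})-\min_i(V_i+\kappa_i)=\min_{i'}\max_i\,(V_{i'}-V_i+\kappa_{i'}-\kappa_i).$$

Here $i$ and $i'$ run over the positions of $R$ and $R'$ that were active at the merge. Since $i<i'$, each function in the last expression is nondecreasing by Lemma 3. Hence so is $D_{t''}$.

*Size and time.* Radix sort puts the $n+m$ updates in order in $O(n+m)$ time. The activations form one increasing sequence of positions. Among the other updates, a strictly decreasing subsequence of positions $a_d$ has strictly increasing $b_d$, so it has at most $\nu$ terms.

Assign to each of these updates the length of the longest strictly decreasing subsequence ending in it. Updates with the same value form a nondecreasing subsequence. The values can be computed in $O(n\log(\nu+1))$ time by the standard binary search method (Fredman, 1975). Now apply Lemma 5 with $q=\nu+1$. Each merge creates at most one node. □

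## 4. Parametric shortest paths

The functions $F_t$ may have a quadratic number of linear pieces in total, so we cannot list them all. The general bound of Young, Tarjan, and Orlin (1991) for parametric shortest paths is also at least quadratic in $N$. Single crossing allows a much faster method.

**Theorem 1.** Let a single-crossing network with $N\ge2$ and a compact interval $\Lambda$ be given. In $O(N\log N)$ time one can compute at most $N+1$ nonempty intervals that cover $\Lambda$, and for each of them a path from $N$ to $0$ that is shortest throughout that interval. Each path is returned with its length function, in a form that allows its $k$ labels to be listed in $O(k+1)$ time.

We store all functions $F_t$ in one search tree over the $\lambda$-axis. On a subinterval, a network node whose choice does not switch can be bypassed. Each subtree therefore needs records only for the nodes that switch within it. The links between the records resemble fractional cascading (Chazelle and Guibas, 1986). Trees of switching points are also used for Monge recurrences by Chen (2026), where the switch is a column index rather than a multiplier.

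**Shortcuts.** A *shortcut* is a path in the network, stored as its last node, its length function and its sequence of labels. A label sequence is empty, a single label, or a pair of pointers to two nonempty sequences. Sequences are never modified or discarded. Two shortcuts can thus be concatenated in constant time, and $k$ labels can be listed in $O(k+1)$ time.

Let $F$ be one of $F_t,F_t^1,F_t^2$. A shortcut from $t$ to $s$ with length $\alpha$ *represents $F$ on an interval $I$* if $F=\alpha+F_s$ on $I$. If we append to it a shortcut that represents $F_s$ on $I'\subseteq I$, the result represents $F$ on $I'$.

**The tree.** Call a node $t\ge1$ *critical* if $D_t$ has a zero in $\Lambda$. We process the nodes in increasing order and choose one zero $z_t\in\Lambda$ for each critical node. By monotonicity,

$$F_t(\lambda)=F^1_t(\lambda)\ \text{ for }\lambda\le z_t,\qquad F_t(\lambda)=F^2_t(\lambda)\ \text{ for }\lambda\ge z_t.\tag{5}$$

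The critical nodes processed so far are the keys of a binary search tree, in which they appear from left to right with nondecreasing $z_t$. We call the vertices of this tree *cells*. An internal cell $v$ has two children and one key, whose zero we denote by $z(v)$. A leaf has no key.

Each cell $v$ has an interval $I_v$, possibly a single point. The root has the interval $\Lambda$. If $v$ is internal and $I_v=[a,b]$, its children have the intervals $[a,z(v)]$ and $[z(v),b]$. Let $N_v$ consist of node $0$ and all keys in the subtree of $v$. Then $|N_v|$ is the number of leaves of this subtree, and we store this number with $v$.

Cell $v$ holds a list with one record for each $t\in N_v$, in increasing order of $t$. A *$v$-shortcut* for $F$ is a shortcut that represents $F$ on $I_v$ and ends in a node of $N_v$, together with a pointer to the record of that node in $v$. The record of $t$ in $v$ contains:

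- **(a)** if $t\ne0$, $v$-shortcuts for $F_t^1$ and $F_t^2$ that end in nodes smaller than $t$;
- **(b)** if $v$ is internal, the value $F_t(z(v))$;
- **(c)** if $v$ is internal, an $x$-shortcut for $F_t$ for each child $x$ of $v$.

Given a $v$-shortcut for $F$ at an internal cell $v$, the record of its last node allows two operations in constant time. We can *evaluate* $F(z(v))$ using entry (b). We can also *lower* the shortcut to a child $x$, that is, obtain an $x$-shortcut for $F$, by appending entry (c).

**Lemma 7.** Let $v$ be an internal cell whose entries (a) are correct, and suppose that the lists of its children have been allocated. Then the entries (b) and (c) of $v$, and the entries (a) of its children, can be computed in increasing order of $t$, in constant time for each $t\in N_v$.

*Proof.* Scan the three lists in parallel. For $t=0$, entry (b) is $0$ and the entries (c) are paths without arcs.

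Let $t>0$. The two shortcuts in entry (a) end in smaller nodes, whose records are already complete. We evaluate both and take the minimum to obtain (b). We then lower both to each child $x$. There are three cases.

- If $t\in N_x$, the lowered shortcuts form entry (a) of $t$ in $x$. Entry (c) is the path without arcs at $t$.
- If $t\notin N_x$ and $x$ is the left child, then $z_t\ge z(v)$. By (5), $F_t=F_t^1$ on $I_x$, so the lowered shortcut for $F_t^1$ serves as (c).
- If $t\notin N_x$ and $x$ is the right child, then $z_t\le z(v)$, and the lowered shortcut for $F_t^2$ serves as (c). □

The zeros are not known in advance, so the tree must be rebalanced as it grows. We use rotations that reduce the total path length, as in Gonnet (1983), and rebuild the affected lists, as in Willard and Lueker (1985). Put

$$\Phi=\sum_{v\text{ internal}}|N_v|.$$

Call a grandchild $g$ of $v$ *heavy* if $|N_g|>\frac23|N_v|$.

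**Lemma 8.** If $v$ has a heavy grandchild, the subtree of $v$ can be rearranged in $O(|N_v|)$ time so that all entries are correct again and $\Phi$ falls by at least $|N_v|/3$. The interval $I_v$ and the set $N_v$ do not change, and all existing $v$-shortcuts remain valid.

*Proof.* Let $g$ be the heavy grandchild, $y$ its parent and $x$ the other child of $v$. Since $|N_v|\ge3$, we have $|N_g|>2$, so $g$ is internal. If $g$ and $y$ are both left children or both right children, move the key of $y$ to the top by a single rotation. Otherwise move the key of $g$ to the top by a double rotation.

We continue to call the top cell $v$. Its key changes, but it keeps its interval, its records and their entries (a). Hence all $v$-shortcuts remain valid. The interval of a cell is bounded by the zeros of the keys just before and just after its subtree, or by the ends of $\Lambda$. Rotations preserve the order of the keys. The three or four reattached subtrees therefore keep their intervals, and their entries remain correct.

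One or two children of $v$ are new. We allocate the list of each by merging the lists of its own children and its key. We then apply Lemma 7, first to $v$ and then to the new cells. This takes $O(|N_v|)$ time and restores all entries.

A single rotation replaces $y$ by a cell of size $|N_y|-|N_g|+|N_x|$. A double rotation replaces $y$ and $g$ by two cells of total size $|N_y|+|N_x|$. In both cases $\Phi$ falls by $|N_g|-|N_x|$. This exceeds $|N_v|/3$, because $|N_x|\le|N_v|-|N_g|<|N_v|/3$. □

*Proof of Theorem 1.* First compute all $F_t$ and $D_t$ at the two ends of $\Lambda$, in $O(N)$ time. This determines which nodes are critical. Start with a tree consisting of one leaf. For every processed node $s$ we keep a root-shortcut for $F_s$. For $s=0$ it is the path without arcs.

*Processing a node $t$.* Prepend the two arcs of $t$ to the root-shortcuts of their heads. This gives root-shortcuts for $F_t^1$ and $F_t^2$ that end in nodes smaller than $t$. If $t$ is not critical, then $D_t$ has constant sign on $\Lambda$, and the appropriate one of the two is a root-shortcut for $F_t$.

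If $t$ is critical, we walk down from the root. At the current cell $v$ we hold $v$-shortcuts for $F_t^1$ and $F_t^2$, and we maintain

$$D_t(\min I_v)\le0\le D_t(\max I_v).\tag{6}$$

At an internal cell $v$ we do the following.

1. If the depth of $v$ is even, apply Lemma 8 until $v$ has no heavy grandchild.
2. Evaluate $D_t(z(v))$. Choose the left child if this value is nonnegative, and the right child otherwise.
3. Remember the two $v$-shortcuts, lower them to the chosen child, and go to that child.

These steps preserve (6). By Lemma 8, the rotations invalidate none of the shortcuts held or remembered.

At a leaf $v$ we have $N_v=\{0\}$, so both shortcuts end in $0$. On $I_v$, the function $D_t$ is then the difference of two known affine functions. By (6) we find a zero $z_t\in I_v$ in constant time. We turn $v$ into an internal cell with key $t$ and two new leaves, and complete its record of node $0$.

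Next we append a record for $t$ to every cell visited. The lists stay sorted, because $t$ is the largest node so far. The entries (a) are the shortcuts obtained during the walk. The entries (b) and (c) take constant time per cell, as in Lemma 7. All older entries remain correct. The path without arcs at $t$ is now a root-shortcut for $F_t$.

*Running time.* No rotation is made at odd depth, and a rotation at a cell does not change that cell's size. So $|N_v|$ shrinks to at most two thirds of its value from each even depth of the walk to the next. A walk therefore visits $O(\log N)$ cells. Apart from rotations, it takes $O(\log N)$ time and raises $\Phi$ by $O(\log N)$.

The potential $\Phi$ starts at $0$ and is never negative. By Lemma 8, the time for a rotation is at most proportional to the decrease of $\Phi$ that it causes. All rotations together thus take $O(N\log N)$ time.

*Output.* After processing node $N$, lower its root-shortcut to every cell of the tree, in $O(N)$ time. At each leaf $v$ this gives a path from $N$ to $0$ whose length equals $F_N$ on $I_v$. There are at most $N+1$ leaves, and their intervals cover $\Lambda$. □

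## 5. Finding all efficient points

We now combine the results of the previous sections.

**Algorithm: The trade-off curve of (BSL)**

**Input:** Intervals $\mathcal T(d)$ on a polygonal line and weights $w_d>0$, for $d\in\mathcal D$.

**Output:** All efficient points, each with a stored Pareto solution.

**Step 1.** Build the instance of (IC) described in Lemma 1.

**Step 2.** Compute $B$. Replace each $c_j$, $1\le j\le m$, by $c_j+\varepsilon j$, where $\varepsilon$ is a symbol. Store a number $\xi+\eta\varepsilon$ as the pair $(\xi,\eta)$, and compare pairs lexicographically.

**Step 3.** Build the network of Lemma 6 for the perturbed instance.

**Step 4.** Apply Theorem 1 with $\Lambda=[-B,B]$.

**Step 5.** For each $k=0,\dots,m$, select a returned path whose length function has slope $k+1$. Store its label sequence as $S^k$. If its constant term is $\xi+\eta\varepsilon$, report $h(k)=\xi$.

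**Step 6.** Let $K=\min\{k:h(k)=0\}$. For $k=0,\dots,K$, output $(k,W-h(k))$ and a pointer to $S^k$.

Steps 2 to 5 make sense for any instance of (IC), and we analyze them first.

**Theorem 2.** For an instance of (IC) with nesting depth $\nu$, Steps 2 to 5 compute $h(0),\dots,h(m)$ in

$$O\big((n+m)\log(n+m)\log(\nu+1)\big)$$

time. Afterwards a set attaining $h(k)$ can be listed in $O(k+1)$ time, for any $k$.

*Proof.* Suppose first that $\varepsilon$ is a positive real number small enough for Lemma 4, and let $V_{m+1}$ refer to the perturbed instance. By Lemma 6, a returned path with slope $k+1$ has a label set $S$ of size $k$ and constant term $L_\varepsilon(S)$. It is shortest for some $\lambda$, so (3) gives

$$L_\varepsilon(S)+(k+1)\lambda=V_{m+1}(\lambda)\le h_\varepsilon(k)+(k+1)\lambda .$$

Hence $S$ is the set $S^k$ of Lemma 4, and it attains $h(k)$.

Such a path is returned for every $k$. Indeed, the value $\lambda$ from part 2 of Lemma 4 lies in one of the returned intervals, and the path for that interval must have slope $k+1$.

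The time is $O(N\log N)$ with $N=O((n+m)\log(\nu+1))$. This is the stated bound, and it does not depend on $\varepsilon$.

It remains to justify the symbolic $\varepsilon$. All slopes of length functions are integers. Numbers that depend on $\varepsilon$ are only added, subtracted, compared, and multiplied or divided by slopes or differences of slopes. They therefore keep the form $\xi+\eta\varepsilon$, and each operation takes constant time.

Any finite set of lexicographic comparisons has the same outcomes as the corresponding real comparisons for all sufficiently small $\varepsilon>0$. Every finite initial part of the symbolic run is thus part of a real run of the kind just analyzed. The symbolic run consequently stops within the same time bound and returns the sets $S^k$. The constant term of the path for $S^k$ is the pair $(L(S^k),\sum_{j\in S^k}j)$, whose first component is $h(k)$. □

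**Theorem 3.** Let $\mathcal T$ be a polygonal line, and let every $\mathcal T(d)$ be connected and given by its endpoints. For arbitrary positive real weights, the algorithm finds all efficient points of (BSL) in

$$O(n\log n\log(\nu+1))$$

time, and in particular in $O(n\log^2n)$ time. Afterwards a Pareto solution with $k$ stops can be listed in $O(k+1)$ time, for any $k\le K$.

*Proof.* Step 1 takes $O(n\log n)$ time by sorting and binary search, and Step 6 takes $O(n)$ time. The claims follow from Lemma 1, Theorem 2 and $\nu\le n$. □

Writing out one Pareto solution for every efficient point adds $O(K^2)$ time. This is unavoidable, since these solutions contain $K(K+1)/2$ stops in total.

Theorem 2 also applies when the roles of points and intervals are exchanged. The reduction used below appears in Brank and Hočevar (2026).

**Corollary 1.** Given $n$ points with positive weights and $m$ closed intervals on the real line, the largest weight covered by at most $k$ of the intervals can be computed for all $k=0,\dots,m$ in total time $O((n+m)\log(n+m))$.

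*Proof.* After sorting, remove duplicate intervals, intervals contained in others, and points in no interval. Number the remaining intervals from left to right and use them as candidates of cost $0$. Both their left and their right endpoints increase. The intervals containing a point $d$ therefore form a range $[a_d,b_d]$, and both $a_d$ and $b_d$ are nondecreasing in $d$. So $\nu=1$, and Theorem 2 applies. For $k$ beyond the number of remaining intervals, the optimum stays constant. □

Finally, we show that the factor $n\log n$ in Theorem 3 is needed.

**Theorem 4.** In the algebraic computation tree model, computing all efficient points of (BSL) requires $\Omega(n\log n)$ operations in the worst case. This holds even for a straight line, Euclidean distances, sorted intervals and $\nu=1$.

*Proof.* Place the demand points on the line, three covering radii apart. The intervals $\mathcal T(d)$ are then disjoint. The efficient point with $k$ stops has as its coverage the sum of the $k$ largest weights. Consecutive differences give the weights in sorted order, so $O(n)$ further operations decide whether the weights are pairwise distinct. Their positivity can be tested beforehand in $O(n)$ operations.

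The set of positive vectors in $\mathbb R^n$ with pairwise distinct coordinates has $n!$ connected components. By Ben-Or (1983), an algebraic computation tree that decides membership in a subset of $\mathbb R^n$ with $C$ components has depth $\Omega(\log C)-O(n)$. The claim follows. □

## 6. Conclusion

For a polygonal line with connected sets $\mathcal T(d)$, the whole trade-off between the number of stops and the covered demand can be computed in $O(n\log^2n)$ time, whatever the positive weights are. For bounded nesting depth the time is $O(n\log n)$, which is optimal for algebraic computation trees. The method also handles prescribed candidate sites with set-up costs in the sense of (IC).

For unbounded nesting depth, a factor $\log(\nu+1)$ remains between our upper and lower bounds, and we do not know whether it can be removed. Our proofs do not cover ring lines or disconnected sets $\mathcal T(d)$, because the path formulation of Section 1 needs intervals on a line.

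## References

Aggarwal, A., B. Schieber, and T. Tokuyama (1994). "Finding a Minimum-Weight k-Link Path in Graphs with the Concave Monge Property and Applications." *Discrete & Computational Geometry* 12, 263–280.

Ben-Or, M. (1983). "Lower Bounds for Algebraic Computation Trees." In *Proceedings of STOC 1983*, 80–86.

Bilardi, G., K. Ekanadham, and P. Pattnaik (2017). "Optimal On-Line Computation of Stack Distances for MIN and OPT." In *Proceedings of the Computing Frontiers Conference*, ACM.

Brank, J. and T. Hočevar (2026). "Cardinality-Constrained Interval Stabbing Problem." arXiv:2611.34089.

Chalermsook, P., M. Goswami, L. Kozma, K. Mehlhorn, and T. Saranurak (2018). "Multi-Finger Binary Search Trees." In *Proceedings of ISAAC 2018*.

Chazelle, B. and L.J. Guibas (1986). "Fractional Cascading: I. A Data Structuring Technique." *Algorithmica* 1, 133–162.

Chen, Y. (2026). "Min-Plus Products and Dynamic Programming with Few Violations of the Adjacent Monge Inequalities." arXiv:2611.34733.

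Chi, S. and J. Lian (2026). "A Deterministic O(n log n) Algorithm for Fixed-Link Shortest Paths in Concave Monge Graphs." arXiv:2611.37194.

Chrobak, M., M. Golin, T.-W. Lam, and D. Nogneng (2015). "Scheduling with Gaps: New Models and Algorithms." In *Proceedings of CIAC 2015*, Springer.

Damaschke, P. (2017). "Refined Algorithms for Hitting Many Intervals." *Information Processing Letters* 118, 117–122.

Fredman, M.L. (1975). "On Computing the Length of Longest Increasing Subsequences." *Discrete Mathematics* 11, 29–35.

Gonnet, G.H. (1983). "Balancing Binary Trees by Internal Path Reduction." *Communications of the ACM* 26, 1074–1081.

Hassin, R. and A. Tamir (1991). "Improved Complexity Bounds for Location Problems on the Real Line." *Operations Research Letters* 10, 395–402.

Kranakis, E., P. Penna, K. Schlude, D.S. Taylor, and P. Widmayer (2002). "Improving Customer Proximity to Railway Stations." Technical report, ETH Zürich.

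Overmars, M.H. and J. van Leeuwen (1981). "Maintenance of Configurations in the Plane." *Journal of Computer and System Sciences* 23, 166–204.

Schöbel, A. (2005). "Locating Stops Along Bus or Railway Lines—A Bicriteria Problem." *Annals of Operations Research* 136, 211–227.

van Hoesel, S. and A. Wagelmans (2007). "On the p-Coverage Problem on the Real Line." *Statistica Neerlandica* 61(1), 16–34.

Wan, J.Z. (2024). "Finding a Shortest M-Link Path in a Monge Directed Acyclic Graph." arXiv:2408.00227.

Willard, D.E. and G.S. Lueker (1985). "Adding Range Restriction Capability to Dynamic Data Structures." *Journal of the ACM* 32, 597–617.

Young, N.E., R.E. Tarjan, and J.B. Orlin (1991). "Faster Parametric Shortest Path and Minimum-Balance Algorithms." *Networks* 21, 205–221.
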